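\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}

\title{\LARGE \bf Certified Approximate Reachability Revisited:\\
Corrected Statements with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Certified Approximate Reachability (CARe), due to Solanki et al., turns a verified bound on the Hamilton-Jacobi (HJ) residual of a neural network into an error bound on a learned reachable tube. It relies on a theorem stating that two modified value functions solve $\epsilon$-modified HJ partial differential equations (PDEs). That theorem is false as printed. We give short, self-contained proofs of corrected statements, for bounded continuous dynamics that are Lipschitz in the state and for a Lipschitz target function. The error bound, with its original constant, follows from the chain rule and a telescoping sum, without viscosity solutions, dynamic programming or a comparison principle. It holds for $C^1$ networks and time-invariant dynamics, at states whose trajectories stay in the verified domain. Neither time invariance nor the domain condition can be dropped, although over-approximating the tube does not require time invariance. Allowing time-varying dynamics, we also determine which equations the modified value functions solve, and which functions solve the modified PDEs.
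\end{abstract}

\section{Introduction}
Reachability analysis identifies the states from which a disturbance can force a system into an unsafe set. These states are described by the value function of a differential game, which solves a Hamilton-Jacobi (HJ) equation in the viscosity sense~\cite{evans, lygeros, mitchell, fisac}. Since grids are impractical in high dimensions, DeepReach~\cite{deepreach} trains a neural network to make the residual of such an equation small. One then needs to know what a small residual says about the true value function.

Solanki et al.~\cite{care} verify a terminal error of at most $\epsilon_1$ and a residual of at most $\epsilon_2$, and conclude that the network is accurate to within $\epsilon_1+\epsilon_2(T-t)$. They deduce this from a viscosity characterization of two modified value functions~\cite[Thm.~1]{care}, argued through a Bellman principle and four lemmas. The shortest arguments we know for bounds of this kind shift the network into a sub- or supersolution. Givens et al.~\cite[Cor.~1]{condr} do so for one side of a reachability problem, and Adams et al.~\cite[Prop.~4.8]{adams} for fixed-horizon games. The shift takes a few lines, but it rests on two substantial facts: the value function is a viscosity solution, and a comparison principle holds.

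The characterization in~\cite{care} turns out to be false, so it cannot be proved as printed. Under the standing assumptions of that paper, we prove the following instead.
\begin{enumerate}
\item The error bound holds with the same constant for $C^1$ networks and time-invariant dynamics, wherever trajectories remain in the verified domain. The proof uses neither of the two facts above, and no regularity of the value function. The lower bound on the value also holds for time-varying dynamics.
\item The characterization can be repaired either by keeping its functions and changing the equations, or by keeping its equations and changing the functions. We prove both versions, including uniqueness, for time-varying dynamics.
\end{enumerate}

The first proof is a verification argument with step-by-step strategies, in the tradition of Krasovskii and Subbotin~\cite{ks}. The disturbance is allowed to advance the network's clock while no real time passes, which is a discrete counterpart of the freezing input of Mitchell et al.~\cite{mitchell}. The repaired characterizations are, up to shifts, essentially those of~\cite{lygeros, mitchell, fisac}, and our proof of them shortens the classical arguments of~\cite{evans, cel}. Two one-step inequalities replace the Bellman principle and also give regularity in time, and no reparametrization of trajectories is needed. No result from these works is assumed.

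Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} proves the error bound and states the corrected characterization, which is proved in the appendix. Section~\ref{sec:cases} shows that each correction is needed.

\section{Problem Setup}\label{sec:setup}
Let $t_0<T$, and write $z=(t,x)$ for points of $Q=[t_0,T]\times\R^m$. A \emph{trajectory from $z$} is a solution of
\begin{equation*}
\dot\xi(s)=f(s,\xi(s),u(s),d(s)),\qquad \xi(t)=x,
\end{equation*}
where the control $u$ and the disturbance $d$ are measurable, with values in nonempty compact sets $\mathcal U\subset\R^k$ and $\mathcal D\subset\R^l$. The target set is $\{g\le 0\}$. Throughout, $f$ is continuous, $|f|\le C_1$, and both $f$ and $g$ are $C_2$-Lipschitz in $x$. These are the assumptions of~\cite{care}, where continuity of $f$ is used tacitly. We do not need the further assumption made there that $g$ is bounded.

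Let $\mathcal M_{[t,T]}$ be the set of controls on $[t,T]$. Let $\Delta_{[t,T]}$ be the set of nonanticipative strategies, that is, maps $\beta$ from controls to disturbances such that controls agreeing a.e.\ on $[t,s]$ receive answers agreeing a.e.\ on $[t,s]$. The value function is
\begin{equation}\label{eq:value}
V^*(t,x)=\inf_{\beta\in\Delta_{[t,T]}}\ \sup_{u\in\mathcal M_{[t,T]}}\ \min_{\tau\in[t,T]} g(\xi(\tau)),
\end{equation}
where $\xi$ is driven by $u$ and $\beta[u]$. The backward reachable tube (BRT) consists of the states from which some $\beta$ forces a visit to the target against every $u$. It contains $\{V^*(t,\cdot)<0\}$ and is contained in $\{V^*(t,\cdot)\le0\}$. The zero level itself is more delicate~\cite{hirsch} and will not be needed.

For a $C^1$ function $\varphi$, put
\begin{align*}
\Ham(z,p)&=\max_{u\in\mathcal U}\min_{d\in\mathcal D}\ p\cdot f(z,u,d),\\
\A\varphi(z)&=D_t\varphi(z)+\Ham(z,D_x\varphi(z)).
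\end{align*}
The residual used in~\cite{care} is
\begin{equation*}
D_t\varphi+\min\{0,\Ham(z,D_x\varphi)\}=\min\{D_t\varphi,\A\varphi\}.
\end{equation*}
A function $V_\theta\in C^1(Q)$, such as a network with sine activations, is \emph{certified on $\X\subset\R^m$} if
\begin{align}
|V_\theta(T,\cdot)-g|&\le\epsilon_1 &&\text{on }\X,\label{eq:cert1}\\
|\min\{D_tV_\theta,\A V_\theta\}|&\le\epsilon_2 &&\text{on }[t_0,T]\times\X.\label{eq:cert2}
\end{align}

\section{$\epsilon$-Accurate Value Functions}\label{sec:main}

\subsection{Bounding the True Value Function}
We begin with the error bound~\cite[Eq.~(13)]{care}.

\begin{thm}\label{thm:bound}
Let $V_\theta\in C^1(Q)$ be certified on $\X$, and suppose that every trajectory from $(t,x)$ stays in $\X$ up to time $T$. Put $\epsilon=\epsilon_1+\epsilon_2(T-t)$. Then
\begin{equation*}
V^*(t,x)\ge V_\theta(t,x)-\epsilon.
\end{equation*}
If $f$ is time-invariant, then also
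\begin{equation*}
V^*(t,x)\le V_\theta(t,x)+\epsilon.
\end{equation*}
\end{thm}

The condition on trajectories holds, for instance, when $\X$ contains the closed ball of radius $C_1(T-t)$ about $x$. Under this condition, $V_\theta(t,x)>\epsilon$ places $x$ outside the BRT. For time-invariant $f$, $V_\theta(t,x)<-\epsilon$ places it inside.

The proof needs only an estimate for one short round of the game, a uniform version of the local step in~\cite{evans}. Given a trajectory $\xi$ from $z=(s,y)$, write $z_h=(s+h,\xi(s+h))$.

\begin{lemma}\label{lem:round}
Let $\varphi\in C^1(Q)$ and let $B\subset\R^m$ be bounded. There is a function $\rho\ge0$, with $\rho(h)\to0$ as $h\downarrow0$, that has the following property. For each $z=(s,y)\in[t_0,T-h]\times B$, there are $\hat u\in\mathcal U$ and a Borel map $b:\mathcal U\to\mathcal D$ such that
\begin{align}
\varphi(z_h)-\varphi(z)&\ge h[\A\varphi(z)-\rho(h)] &&\text{if } u\equiv\hat u,\label{eq:u}\\
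\varphi(z_h)-\varphi(z)&\le h[\A\varphi(z)+\rho(h)] &&\text{if } d=b(u),\label{eq:d}
\end{align}
where the conditions on the inputs refer to $[s,s+h)$. Moreover,
\begin{equation}\label{eq:skip}
\varphi(s+h,y)-\varphi(z)\le h[D_t\varphi(z)+\rho(h)].
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda(z,u,d)=D_t\varphi(z)+D_x\varphi(z)\cdot f(z,u,d)$, so that $\A\varphi=\max_u\min_d\Lambda$. The chain rule, the bound $|f|\le C_1$ and uniform continuity of $\Lambda$ on compact sets give
\begin{equation*}
\varphi(z_h)-\varphi(z)=\int_s^{s+h}\Lambda(z,u(r),d(r))\,dr+o(h),
\end{equation*}
uniformly in $z$ and in the inputs. For \eqref{eq:u}, let $\hat u$ attain the maximum in $\A\varphi(z)$. For \eqref{eq:d}, fix a dense sequence $(d_j)$ in $\mathcal D$, and let $b(u)$ be the first $d_j$ with $\Lambda(z,u,d_j)<\A\varphi(z)+h$. These conditions define open sets covering $\mathcal U$, so $b$ is well defined and Borel. Finally, \eqref{eq:skip} follows from uniform continuity of $D_t\varphi$ on compact sets.
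\end{proof}

\noindent\emph{Proof of Theorem~\ref{thm:bound}:}
The case $t=T$ is \eqref{eq:cert1}. Otherwise, let $h=(T-t)/n$ and $s_i=t+ih$. Apply Lemma~\ref{lem:round} to $V_\theta$, with $B$ the closed ball of radius $C_1(T-t)$ about $x$. Every state considered below lies on a trajectory from $(t,x)$, and hence in $B\cap\X$.

\textbf{Part I: Lower bound.}
By \eqref{eq:cert2}, both $D_tV_\theta$ and $\A V_\theta$ are at least $-\epsilon_2$. Integrating the first at a fixed $y\in\X$ and using \eqref{eq:cert1} gives
\begin{equation}\label{eq:below}
g(y)\ge V_\theta(s,y)-\epsilon_1-\epsilon_2(T-s).
\end{equation}
Fix any strategy $\beta$. On each interval $[s_i,s_{i+1})$ in turn, let the control be the $\hat u$ belonging to $(s_i,\xi(s_i))$. This is well defined because, by nonanticipativity, $\xi(s_i)$ depends only on the pieces already chosen. Summing \eqref{eq:u} yields
\begin{equation*}
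V_\theta(s_i,\xi(s_i))\ge V_\theta(t,x)-(\epsilon_2+\rho(h))(s_i-t).
\end{equation*}
Combine this with \eqref{eq:below}. Since $g(\xi(\cdot))$ varies by at most $C_1C_2h$ on each interval,
\begin{equation*}
\min_{\tau}g(\xi(\tau))\ge V_\theta(t,x)-\epsilon-(T-t)\rho(h)-C_1C_2h.
\end{equation*}
As $\beta$ was arbitrary, $V^*(t,x)$ satisfies the same inequality. Let $n\to\infty$.

\textbf{Part II: Upper bound.}
The disturbance proceeds in rounds $i=0,\dots,n-1$, starting from $y_0=x$. In round $i$ it evaluates the network at $(s_i,y_i)$, where $y_i$ is the current state, whatever the real time is. By \eqref{eq:cert2}, there are two cases.
\begin{itemize}
\item If $D_tV_\theta(s_i,y_i)\le\epsilon_2$, it \emph{skips} the round. No real time passes, and $y_{i+1}=y_i$.
\item Otherwise $\A V_\theta(s_i,y_i)\le\epsilon_2$. It then \emph{plays} $d=b(u)$ for $h$ units of real time, with the map $b$ belonging to $(s_i,y_i)$, and $y_{i+1}$ is the state reached.
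\end{itemize}
The last round ends at some real time $\tau\le T$, after which the disturbance uses a fixed constant input. Each decision depends only on the past, so this defines a nonanticipative strategy.

Since $f$ is time-invariant, a played round is a time translate of a trajectory from $(s_i,y_i)$, and \eqref{eq:d} applies to it. A skipped round is covered by \eqref{eq:skip}. In both cases,
\begin{equation*}
V_\theta(s_{i+1},y_{i+1})\le V_\theta(s_i,y_i)+h(\epsilon_2+\rho(h)).
\end{equation*}
Sum over $i$ and use $\xi(\tau)=y_n$. For every control,
\begin{align*}
g(\xi(\tau))&\le V_\theta(T,y_n)+\epsilon_1\\
&\le V_\theta(t,x)+\epsilon+(T-t)\rho(h).
\end{align*}
The right side therefore bounds $V^*(t,x)$. Let $n\to\infty$. \hfill$\blacksquare$

\begin{remark}
For time-varying $f$, a two-sided bound is recovered by certifying $|\min\{g-V_\theta,\A V_\theta\}|\le\epsilon_2$ in place of \eqref{eq:cert2}. In Part~I, use $g\ge V_\theta-\epsilon_2$ in place of \eqref{eq:below}. In Part~II, play every round until $g(y_i)\le V_\theta(s_i,y_i)+\epsilon_2$ or $i=n$. No round is skipped, so no time translation occurs. Under the same condition on trajectories, both bounds follow with $\epsilon=\max\{\epsilon_1,\epsilon_2\}+\epsilon_2(T-t)$.
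\end{remark}

\subsection{Relating the Modified Value Functions to the HJ-PDE}
For $c\in\R$, define
\begin{equation}\label{eq:Vc}
V_c(t,x)=\inf_{\beta}\sup_{u}\min_{\tau\in[t,T]}\bigl[c(\tau-t)+g(\xi(\tau))\bigr].
\end{equation}
Thus $V_0=V^*$, and the modified value functions of~\cite{care} are $\overline V=V_{\epsilon_2}$ and $\underline V=V_{-\epsilon_2}$. The assertion of~\cite[Thm.~1]{care} is that, for $c=\pm\epsilon_2$, the function $V_c$ is the unique viscosity solution of
\begin{equation}\label{eq:pde}
D_tV+\min\{c,\Ham(z,D_xV)+c\}=0,\quad V(T,\cdot)=g.
\end{equation}
Section~\ref{sec:false} refutes this for both signs.

As usual, a \emph{viscosity solution} is a continuous function $V$ on $Q$ that meets the terminal condition and has the following property. If $\varphi$ is $C^1$ and $V-\varphi$ has a local maximum (minimum) at a point with $t_0<t<T$, then the left side of the equation, evaluated there with the derivatives of $\varphi$, is $\ge0$ ($\le0$). By a cutoff, it is enough for $\varphi$ to be defined near that point.

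\begin{thm}\label{thm:pde}
Let $c\in\R$.
\begin{enumerate}
\item[(a)] $V_c$ is the unique viscosity solution of
\begin{equation}\label{eq:vi}
\min\{g-V,\ D_tV+\Ham(z,D_xV)+c\}=0
\end{equation}
with $V(T,\cdot)=g$.
\item[(b)] If $f$ is time-invariant, or more generally if $V^*$ is nondecreasing in $t$, then $V^*+c(T-t)$ is the unique viscosity solution of \eqref{eq:pde}.
\item[(c)] In general, the unique viscosity solution of \eqref{eq:pde} is $V^\sharp+c(T-t)$. Here $V^\sharp$ is the value \eqref{eq:value} for the dynamics $\lambda f$, in which the disturbance also chooses $\lambda(s)\in\{0,1\}$.
\end{enumerate}
\end{thm}

By (b), the statement in~\cite{care} becomes true for time-invariant systems once the running cost in \eqref{eq:Vc} is charged up to $T$ rather than up to $\tau$.

\section{Case Studies}\label{sec:cases}
The following systems are scalar and have no inputs. To make $g$ bounded, as in~\cite{care}, truncate it far from the origin and take $\X$ bounded. This does not affect the conclusions near $x=0$.

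\subsection{The Printed Characterization}\label{sec:false}
Let $f\equiv1$, $g(x)=x$ and $0<\epsilon_2<1$. For $|c|<1$, the minimum in \eqref{eq:Vc} is attained at $\tau=t$, so
\begin{equation*}
\overline V=\underline V=V^*=x.
\end{equation*}
Substituting this smooth function in \eqref{eq:pde} gives $\min\{c,1+c\}=c$. Hence both halves of~\cite[Thm.~1]{care} fail.

The functions $V_\theta=x\pm(\epsilon_1+\epsilon_2(T-t))$ are certified on $\R$, so the constant in Theorem~\ref{thm:bound} is optimal on both sides. Even with $\epsilon_1=0$, they violate the intermediate claim $\underline V\le V_\theta\le\overline V$ of~\cite[Eq.~(18)]{care}.

\subsection{Time-Varying Dynamics}
Let $[t_0,T]=[-1,1]$, $f=-t$ and $g(x)=x$. Then
\begin{equation*}
V^*(t,x)=x+\tfrac12(t^2-1).
\end{equation*}
Its residual equals $t$ when $t<0$, so Theorem~\ref{thm:pde}(b) fails without its hypothesis. The $C^1$ function
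\begin{equation*}
V_\theta(t,x)=x+\tfrac12(\max\{t,0\}^2-1)
\end{equation*}
is certified on $\R$ with $\epsilon_1=\epsilon_2=0$, yet $V^*-V_\theta=\frac12$ at $t=-1$. The upper bound in Theorem~\ref{thm:bound} therefore fails without time invariance.

\subsection{Leaving the Verified Domain}
Let $f\equiv1$, $g(x)=1-|x|$ and $\X=[-2,0]$. The function $V_\theta=1+x$ is certified on $\X$ with $\epsilon_1=\epsilon_2=0$. However, $V^*(t,0)=V_\theta(t,0)-(T-t)$. The condition on trajectories in Theorem~\ref{thm:bound} thus cannot be weakened to $x\in\X$.

\section{Conclusions}
The CARe error bound can be proved by letting each player follow the network for short rounds. It is valid and sharp for $C^1$ networks and time-invariant systems, at states whose trajectories stay in the verified domain. The viscosity characterization from which it was originally derived needs the correction given in Theorem~\ref{thm:pde}, but the bound does not depend on that characterization.

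\appendix
We write $V=V_c$ and $z=(t,x)$. Directly from \eqref{eq:Vc}, $V$ is finite, $V\le g$ and $V(T,\cdot)=g$.

\subsection{Restarting the Game}
\begin{lemma}\label{lem:restart}
Let $0<h\le T-t$ and $L=C_1C_2+|c|$. For every Borel map $b:\mathcal U\to\mathcal D$ and every $\hat u\in\mathcal U$,
\begin{align}
V(z)&\le ch+\sup_{d=b(u)}V(z_h),\label{eq:r1}\\
V(z)&\ge\min\Bigl\{g(x)-Lh,\ ch+\inf_{u\equiv\hat u}V(z_h)\Bigr\}.\label{eq:r2}
\end{align}
The supremum and infimum are over trajectories from $z$ whose inputs satisfy the indicated condition on $[t,t+h)$.
\end{lemma}

\begin{proof}
Given $\gamma>0$, choose for each $y$ a strategy $\beta_y$ that is $\gamma$-optimal from $(t+h,y)$. Answer $u$ with $b(u)$ until $t+h$, and with $\beta_{\xi(t+h)}$ afterwards. This strategy is nonanticipative, and the times $\tau\ge t+h$ alone hold the payoff to at most $ch+V(z_h)+\gamma$. This proves \eqref{eq:r1}.

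For \eqref{eq:r2}, fix any $\beta$ and allow only controls equal to $\hat u$ on $[t,t+h)$. They all lead to the same $z_h$, and the later answers of $\beta$ form a strategy in $\Delta_{[t+h,T]}$. Hence the supremum over these controls of the minimum over $\tau\ge t+h$ is at least $ch+V(z_h)$. Every time $\tau\le t+h$ pays at least $g(x)-Lh$.
\end{proof}

\subsection{Continuity and Monotonicity}
\begin{lemma}\label{lem:reg}
$V$ is Lipschitz on $Q$. The function $V^\sharp$ is nondecreasing in $t$, and so is $V^*$ if $f$ is time-invariant.
\end{lemma}

\begin{proof}
Use the same inputs from two initial states. By Gr\"onwall's inequality, $V(t,\cdot)$ is Lipschitz with constant $K=C_2e^{C_2(T-t_0)}$. Thus $|V(z_h)-V(t+h,x)|\le KC_1h$. Since also $g(x)\ge V(t+h,x)$, Lemma~\ref{lem:restart} gives
\begin{equation*}
|V(t,x)-V(t+h,x)|\le(KC_1+|c|)h.
\end{equation*}
For the dynamics $\lambda f$, take $c=0$ in \eqref{eq:r1} and let $b$ select $\lambda=0$. This gives $V^\sharp(t,x)\le V^\sharp(t+h,x)$.

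If $f$ is time-invariant, the game from $(t+h,x)$ is a translate of the game from $(t,x)$ ended at $T-h$. A strategy for this shorter game can be continued with a constant input, and the additional times $\tau$ can only lower the payoff. Hence $V^*(t,x)\le V^*(t+h,x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pde}}
\begin{proof}
We first make two reductions. Since $\min\{c,\Ham+c\}=c+\min\{0,\Ham\}$, subtracting $c(T-t)$ from solutions and test functions reduces (b) and (c) to $c=0$. Next, the dynamics $\lambda f$ satisfy the standing assumptions and have Hamiltonian $\min\{0,\Ham\}$, so they lead to the same equation \eqref{eq:pde}. By Lemma~\ref{lem:reg}, (c) is therefore (b) applied to these dynamics.

\textbf{Part I: Existence.}
Let $V-\varphi$ have a local maximum at $z$. For small $h$, every trajectory from $z$ satisfies $V(z_h)-V(z)\le\varphi(z_h)-\varphi(z)$. Then \eqref{eq:d} and \eqref{eq:r1} give $0\le c+\A\varphi(z)+\rho(h)$, so
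\begin{equation}\label{eq:sub}
\A\varphi(z)+c\ge0.
\end{equation}
Now let $V-\varphi$ have a local minimum at $z$. If $V(z)<g(x)$, then $V(z)<g(x)-Lh$ for small $h$. In the same way, \eqref{eq:u} and \eqref{eq:r2} give $0\ge c+\A\varphi(z)-\rho(h)$. Hence
\begin{equation}\label{eq:super}
\A\varphi(z)+c\le0\quad\text{or}\quad V(z)=g(x).
\end{equation}
Together with $V\le g$, these two conclusions say that $V$ solves \eqref{eq:vi}.

For (b), take $c=0$. At a local maximum, the inequality $V(t+h,x)\ge V(z)$ gives $D_t\varphi(z)\ge0$. With \eqref{eq:sub}, we obtain $\min\{D_t\varphi,\A\varphi\}\ge0$. At a local minimum with $V(z)=g(x)$, the inequality $V(t+h,x)\le g(x)=V(z)$ gives $D_t\varphi(z)\le0$. So $\min\{D_t\varphi,\A\varphi\}\le0$ in both cases of \eqref{eq:super}, and $V^*$ solves \eqref{eq:pde}.

\textbf{Part II: Uniqueness.}
We double the variables, as in~\cite{cel}. Put $F=\Ham+c$ in (a) and $F=\min\{0,\Ham\}$ in (b). In both cases $F$ is continuous, and $C_1$-Lipschitz in $p$. Let $v$ and $w$ be two solutions, one of which is the Lipschitz solution from Part~I. By symmetry, it suffices to show $v\le w$.

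Choose a positive increasing $C^1$ function $\Gamma$ growing so fast that $1+|v(z)|+|w(z')|=o(\Gamma(|x|))$ as $|x|\to\infty$ with $|z-z'|\le1$. For $\eta>0$ and $t>t_0$, set
\begin{equation*}
\chi(z)=\eta\Bigl[T-t+\tfrac{1}{t-t_0}+\Gamma\bigl(\sqrt{1+|x|^2}+C_1(T-t)\bigr)\Bigr].
\end{equation*}
Then $\chi>0$ and $D_t\chi+C_1|D_x\chi|\le-\eta$.

Suppose that $v>w$ somewhere. For small $\eta$, the function $v-w-\chi$ then takes a value $\mu>0$. Let $(z_n,z_n')$ maximize
\begin{equation*}
v(z)-w(z')-\chi(z)-n|z-z'|^2
\end{equation*}
over $z,z'\in Q$ with $t>t_0$ and $|z-z'|\le1$. By the growth of $\chi$, the maximum exists and is at least $\mu$, and the $z_n$ stay in a compact subset of $\{t>t_0\}$. Hence $n|z_n-z_n'|^2$ is bounded. Along a subsequence, both points converge to some $\bar z$ with $v(\bar z)-w(\bar z)\ge\mu$. The terminal conditions force $\bar t<T$, so the viscosity inequalities apply at $z_n$ and $z_n'$ for large $n$.

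In case (a), the inequality for $v$ includes $v(z_n)\le g(x_n)$. Thus $w(\bar z)<g(\bar x)$, and $w(z_n')<g(x_n')$ for large $n$. Writing $(a_n,p_n)=2n(z_n-z_n')$, we therefore have in both cases
\begin{align*}
a_n+D_t\chi(z_n)+F(z_n,p_n+D_x\chi(z_n))&\ge0,\\
a_n+F(z_n',p_n)&\le0.
\end{align*}
Subtracting gives $F(z_n,p_n)-F(z_n',p_n)\ge\eta$.

A test function touching a function that is $K$-Lipschitz in $x$ has spatial gradient of norm at most $K$. So $|p_n|\le K$ or $|p_n+D_x\chi(z_n)|\le K$, and $(p_n)$ is bounded. Since $z_n$ and $z_n'$ have the same limit, this contradicts the continuity of $F$.
\end{proof}

\end{document}
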